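# Constant-Factor Violating Pairs and the Kernel Cache: Tight Asymptotic Bounds for SMO-type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Minimal Optimization (SMO)-type methods must recompute the kernel columns that do not fit in their cache. Chen, Fan, and Lin showed that any pair attaining a fraction $\sigma$ of the maximal violation can serve as the working set. They also showed that on positive definite, nondegenerate problems only the columns of the $n$ free support vectors are eventually needed. Under the same two assumptions, this article determines the cost when a fraction $\delta$ of these columns does not fit. Let $\kappa\ge 32n$ be the 1-norm condition number on the free variables, and let $\rho=\max(\sigma,\delta)$. Up to absolute constants, the best achievable worst-case number of column computations per digit of accuracy is asymptotically $\delta n/\ln(1+n/(\kappa\rho))$. This is of order $\kappa\delta\rho$ when $\kappa\rho\ge n$. We give: 1) a problem on which, from the zero starting point, no rule with factor $\sigma$ and no cache schedule does better, 2) a randomized rule that almost surely attains the bound, and 3) a proof that second-order selection with a least-recently-used cache can cost order $\kappa$ even if only one column does not fit. Gaussian kernels, larger working sets, and balanced classes are treated as extensions.

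## I. Introduction

For training data $\mathbf x_1,\ldots,\mathbf x_l$ with labels $y_i=\pm1$ and a kernel $K$, the dual problem of a support vector machine (SVM) is

$$
\begin{aligned}
\min_{\boldsymbol\alpha}\quad & f(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\mathbf e^T\boldsymbol\alpha\\
\text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad \mathbf y^T\boldsymbol\alpha=0.
\end{aligned}\tag{1}
$$

Here $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$ and $\mathbf e=(1,\ldots,1)^T$. The matrix $Q$ is usually too large to store. SMO-type methods [13] therefore change two variables at a time and update the gradient with the two corresponding columns. Some columns are kept in a cache [7], and the others are computed when required. The following description makes the cache explicit.

**Algorithm 1 (SMO-type method with a cache of $q\ge2$ columns)**

1) Take a feasible $\boldsymbol\alpha^1$. Let $H^0=\emptyset$ and $k=1$.
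2) Stop if $\boldsymbol\alpha^k$ is optimal. Otherwise choose a working set $B^k=\{i,j\}$.
3) Choose the cached indices $H^k\supseteq B^k$, with $|H^k|\le q$. Compute each column in $H^k\setminus H^{k-1}$. Each such computation is called a *load*.
4) Obtain $\boldsymbol\alpha^{k+1}$ by solving (1) with the variables outside $B^k$ fixed. Increase $k$ and return to Step 2.

Chen, Fan, and Lin [2] analyze all rules whose pair has at least a fraction $\sigma$ of the maximal violation. For positive definite, nondegenerate problems they prove linear convergence. They also prove that late iterations involve only the $n$ variables that are free at the optimum. Hence finitely many loads suffice if $q\ge n$. This is their explanation of why caching works, and it leaves the case $q<n$ open. In [2, Section VII-A] they also ask for better rules within their framework.

The two issues are connected. A factor $\sigma<1$ allows a rule to pass over an uncached pair in favor of a cached one. We determine how much this freedom can save. Write

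$$
s\equiv n-q,\qquad \delta\equiv\frac sn,\qquad \rho\equiv\max(\sigma,\delta),\qquad
\xi\equiv\frac{n}{\kappa\rho},\qquad \Phi\equiv\frac{s}{\ln(1+\xi)},\tag{2}
$$

where $\kappa$ is the condition number defined in Section II. Consider positive definite, nondegenerate problems with $2\le q<n$ and $\kappa\ge32n$. We show that as $\epsilon\to0$, the best rule with factor $\sigma$ needs $\Theta(\Phi\ln(1/\epsilon))$ loads in the worst case to reach relative accuracy $\epsilon$. If also $\kappa\delta\ge n$, the results take the following form.

| Selection and caching | Worst-case loads divided by $\ln(1/\epsilon)$ |
|---|---|
| Second-order rule [4], least-recently-used (LRU) cache | $\Omega(\kappa)$ |
| Maximal violating pair, best cache schedule | $\Theta(\kappa\delta)$ |
| Best rule with factor $\sigma\ge\delta$, best schedule | $\Theta(\kappa\delta\sigma)$ |
| Best rule using arbitrary violating pairs, best schedule | $\Theta(\kappa\delta^2)$ |

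Thus the cost falls in proportion to $\sigma$ until $\sigma$ reaches the missing fraction $\delta$. Beyond that point, no further freedom in choosing the working set improves the order.

Section II defines the cost and reviews earlier work. The lower bound is proved in Section III, and a rule attaining it is given in Section IV. Section V contains extensions, and Section VI discusses the limits of the results.

## II. Working Set Selections and the Cost of Caching

### A. Existing Selections

Let $v_t(\boldsymbol\alpha)\equiv-y_t\nabla f(\boldsymbol\alpha)_t$. Let $I_{\rm up}(\boldsymbol\alpha)$ and $I_{\rm low}(\boldsymbol\alpha)$ be the sets of indices $t$ for which the bounds allow $y_t\alpha_t$ to increase and to decrease, respectively. Put

$$
m(\boldsymbol\alpha)\equiv\max_{t\in I_{\rm up}(\boldsymbol\alpha)}v_t(\boldsymbol\alpha),\qquad
M(\boldsymbol\alpha)\equiv\min_{t\in I_{\rm low}(\boldsymbol\alpha)}v_t(\boldsymbol\alpha).
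$$

We omit the argument $\boldsymbol\alpha$ when it is clear. For convex $f$, a feasible point is optimal exactly when $m\le M$. A pair $(i,j)\in I_{\rm up}\times I_{\rm low}$ is *violating* if its *violation* $v_i-v_j$ is positive [9]. For such a pair, Step 4 increases $y_i\alpha_i$ and decreases $y_j\alpha_j$ by the feasible amount $\theta$ that minimizes the change of $f$,

$$
-(v_i-v_j)\theta+\tfrac12a_{ij}\theta^2,\qquad a_{ij}\equiv Q_{ii}+Q_{jj}-2y_iy_jQ_{ij}.\tag{3}
$$

**WSS($\sigma$) (Working set selection with factor $0\le\sigma\le1$)**

Return any violating pair such that $v_i-v_j\ge\sigma(m-M)$.

The case $\sigma=1$ is the maximal violating pair, and $\sigma>0$ gives WSS 2 of [2]. The case $\sigma=0$ admits all violating pairs, so it contains WSS 3 of [2] for every choice of the function $h$ used there.

We use the two assumptions under which [2] proves linear convergence.

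**Assumption 1** *The matrix $Q$ is positive definite.*

Let $\bar{\boldsymbol\alpha}$ be the unique optimum, $J\equiv\{t\mid0<\bar\alpha_t<C\}$, and $n\equiv|J|$. We consider $2\le q<n$ throughout. By optimality, the values $v_t(\bar{\boldsymbol\alpha})$ with $t\in J$ all equal one number $\bar b$.

**Assumption 2 (Nondegeneracy)** *For $t\notin J$, $v_t(\bar{\boldsymbol\alpha})\ne\bar b$.*

**Theorem 1 ([2, Corollary 1 and Theorem 6])** *Suppose that Assumptions 1 and 2 hold and that Algorithm 1, using WSS($\sigma$) with $\sigma>0$, does not stop. Then $\boldsymbol\alpha^k\to\bar{\boldsymbol\alpha}$, and $\alpha_t^k=\bar\alpha_t$ for all $t\notin J$ and all large $k$.*

Preferring cached columns is an established idea. Glasmachers and Igel [6] reuse an index of the previous pair. Lucidi et al. [11] give a convergent scheme that allows cached variables to be selected. Li, Wen, and He [10] compare replacement policies experimentally and report that LRU often performs poorly. For linear models, [17] and [3] prove convergence rates for methods that optimize over the part of the data held in memory. Our question is different: we ask for the least number of loads achievable by any rule and any schedule, as a function of $\sigma$ and $q$.

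### B. The Cost and the Condition Number

Let $F(\boldsymbol\alpha)\equiv f(\boldsymbol\alpha)-f(\bar{\boldsymbol\alpha})$, and assume $\boldsymbol\alpha^1\neq\bar{\boldsymbol\alpha}$. For $0<\epsilon<1$, let $k(\epsilon)$ be the least $k$ with $F(\boldsymbol\alpha^{k+1})\le\epsilon F(\boldsymbol\alpha^1)$. The cost of a run is

$$
L(\epsilon)\equiv\sum_{k=1}^{k(\epsilon)}|H^k\setminus H^{k-1}|.
$$

Both $k(\epsilon)$ and $L(\epsilon)$ are taken to be infinite if this accuracy is never reached. Our lower bounds apply to every run, so the working sets and the cache may be chosen with full knowledge of the problem.

Define

$$
\begin{aligned}
a&\equiv\max_{i,j\in J}a_{ij},\\
\mu&\equiv\min\{\mathbf d^TQ\mathbf d\mid \mathbf y^T\mathbf d=0,\ \|\mathbf d\|_1=2,\ d_t=0\text{ for }t\notin J\},\\
\kappa&\equiv a/\mu.
\end{aligned}\tag{4}
$$

Condition numbers in the 1-norm are the usual measure for greedy selection; see [12] for one-variable updates and [14] for pairs. If $\chi$ is the ratio of the largest and smallest eigenvalues of $Q$, then

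$$
\lfloor n/2\rfloor\le\kappa\le n\chi/2.\tag{5}
$$

The second inequality follows from $a\le2\lambda_{\max}(Q)$ and $\|\mathbf d\|_2^2\ge4/n$. For the first, take $\lfloor n/2\rfloor$ disjoint pairs in $J$ and average their update directions with independent random signs. The resulting $\mathbf d$ is admissible in (4), and the mean of $\mathbf d^TQ\mathbf d$ is at most $a/\lfloor n/2\rfloor$. Hence the condition $\kappa\ge32n$ excludes only values of $\kappa$ of order $n$, the smallest order possible.

## III. The Lower Bound

Call an index *idle* in a block of consecutive iterations if it belongs to none of their working sets. The cache enters the lower bound only through the following observation.

**Lemma 1** *If $k(\epsilon)<\infty$, iterations $1,\ldots,k(\epsilon)$ can be divided into $P$ consecutive blocks, called phases, such that each phase has at least $s/2$ idle indices and $L(\epsilon)\ge(P-1)s/2$.*

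*Proof:* If a phase begins at iteration $k_0$, begin the next one at the first $k_1$ such that iterations $k_0+1,\ldots,k_1$ make more than $s/2$ loads. These ranges of iterations are disjoint, which gives the bound on $L(\epsilon)$. At least $s$ indices lie outside $H^{k_0}$, and at most $s/2$ of them are loaded before iteration $k_1$. The others are idle. ■

### A. The Example

Given $n\ge3$ and $\kappa\ge32n$, set

$$
N\equiv n-1,\qquad\lambda\equiv\frac{2N}{\kappa}\le\frac1{16},\qquad\beta\equiv\frac{1-\lambda}{N}\le\frac12.
$$

The $N\times N$ matrix $A\equiv I-\beta\mathbf e\mathbf e^T$ has eigenvalues $1$ and $\lambda$, and $A\mathbf e=\lambda\mathbf e$. Consider (1) with

$$
l=n,\qquad \mathbf y=(1,\ldots,1,-1)^T,\qquad
Q=\begin{bmatrix}A&0\\0&0\end{bmatrix}+\mathbf y\mathbf y^T,\qquad C>\kappa.\tag{6}
$$

A subscript $+$ denotes the first $N$ components of a vector. Since $\mathbf d^TQ\mathbf d=\mathbf d_+^TA\mathbf d_++(\mathbf y^T\mathbf d)^2$, the matrix $Q$ is positive definite. In particular, it arises from a linear kernel.

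At feasible points,

$$
v_i=1-(A\boldsymbol\alpha_+)_i\quad(i\le N),\qquad v_n=-1.
$$

The optimum is therefore $\bar{\boldsymbol\alpha}_+=(2/\lambda)\mathbf e$ and $\bar\alpha_n=2N/\lambda=\kappa$. All $n$ variables are free, so Assumption 2 holds.

We check that (4) gives the prescribed $\kappa$. For distinct $i,j\le N$ we have $a_{ij}=2$ and $a_{in}=1-\beta$, so $a=2$. An admissible $\mathbf d$ has $|d_n|\le\|\mathbf d_+\|_1$, and hence $\|\mathbf d_+\|_1\ge1$. Thus $\mathbf d^TQ\mathbf d\ge\lambda/N$, with equality at $\mathbf d_+=\mathbf e/N$. This gives $a/\mu=2N/\lambda=\kappa$.

We follow a run through the quantities

$$
\mathbf z\equiv\bar{\boldsymbol\alpha}_+-\boldsymbol\alpha_+,\qquad S\equiv\mathbf e^T\mathbf z,\qquad r_i\equiv v_i-v_n\quad(i\le N).
$$

Since $\mathbf r=A\mathbf z$,

$$
r_i=z_i-\beta S,\qquad\sum_{i=1}^Nr_i=\lambda S.\tag{7}
$$

Moreover, $F=\frac12\mathbf z^TA\mathbf z\ge\lambda S^2/(2N)$, with equality at $\boldsymbol\alpha=\mathbf0$. If $\boldsymbol\alpha^1=\mathbf 0$ and $S_k$ is the value of $S$ at $\boldsymbol\alpha^k$, then

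$$
F(\boldsymbol\alpha^k)/F(\boldsymbol\alpha^1)\ge(S_k/S_1)^2.\tag{8}
$$

**Lemma 2** *Apply Algorithm 1 to* (6)*, starting from $\mathbf 0$ and using violating pairs. Every iterate satisfies $\mathbf r\ge\mathbf0$, $S>0$, and $m-M=\max_tr_t$. Every iteration is of one of two types.*

1) *Averaging: the pair is $(i,j)$ with $i,j\le N$. Both $r_i$ and $r_j$ are replaced by their mean. The other $r_t$ and $S$ do not change.*
2) *Reset: the pair is $(i,n)$. With $\theta=r_i/(1-\beta)\le2\lambda S$, the value $r_i$ becomes zero, every other $r_t$ increases by $\beta\theta$, and $S$ decreases by $\theta$.*

*Proof:* Initially $\mathbf r=2\mathbf e$ and $S>0$. At any point with $\mathbf y^T\boldsymbol\alpha=0$, $\mathbf r\ge\mathbf0$, and $S>0$, (7) gives $\mathbf z>\mathbf 0$. Consequently

$$
\alpha_t<\bar\alpha_t<C,\qquad t=1,\ldots,n.\tag{9}
$$

At such an iterate, $1,\ldots,N\in I_{\rm up}$, $n\in I_{\rm low}$, and $v_n$ is the smallest of all the $v_t$. Thus $m-M=\max_tr_t$, and $n$ cannot be the first member of a violating pair.

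For a pair with $i,j\le N$, we have $r_i-r_j=\alpha_j-\alpha_i$. The unconstrained minimizer of (3) replaces $\alpha_i$ and $\alpha_j$ by their mean. It is feasible and has the stated effect.

For a pair $(i,n)$, the unconstrained minimizer increases $\alpha_i$ and $\alpha_n$ by $\theta=r_i/(1-\beta)$. By (7), $\theta\le2r_i\le2\lambda S<S$, and $\mathbf r$ and $S$ change as stated. The new point has $\mathbf r\ge\mathbf0$ and $S>0$, so (9) shows that it is feasible. The lemma follows by induction. ■

### B. Progress in One Phase

Idle indices obstruct the method in two ways. Their residuals grow and use up the total $\lambda S$ in (7). They also raise the maximal violation, so WSS($\sigma$) eventually forbids small resets. These effects give the two bounds below.

**Lemma 3** *In the setting of Lemma 2, consider a block of iterations with $u\ge1$ idle indices. Let $S_a$ and $S_b$ be the values of $S$ before and after the block. Then*

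$$
S_a/S_b\le1+\frac{\lambda}{\beta u}.\tag{10}
$$

*If the pairs satisfy WSS($\sigma$) with $\sigma>0$, then also*

$$
S_a/S_b\le(1+16\lambda/\sigma)^3.\tag{11}
$$

*Proof:* If $n$ is idle, there is no reset and $S_a=S_b$. Otherwise every idle index $j$ satisfies $j\le N$. Its $z_j$ is constant and its $r_j$ is initially nonnegative. By (7), throughout the block,

$$
r_j\ge\beta(S_a-S).\tag{12}
$$

Summing over the idle indices at the end gives $u\beta(S_a-S_b)\le\lambda S_b$. This is (10).

For (11), we may assume $S_a/S_b\ge1+16\lambda/\sigma$. Let $S_c$ be the value of $S$ at the first iterate where $S_a/S\ge1+16\lambda/\sigma$. One iteration multiplies $S$ by at least $1-2\lambda$, so

$$
S_a/S_c\le\frac{1+16\lambda/\sigma}{1-2\lambda}.\tag{13}
$$

Set $r^*\equiv8\beta\lambda S_c$. By WSS($\sigma$) and (12), every subsequent reset $(i,n)$ in the block satisfies

$$
r_i\ge\sigma\max_tr_t\ge\sigma\beta(S_a-S_c)\ge2r^*.\tag{14}
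$$

We show that such large resets cannot continue for long. Consider

$$
\Psi\equiv\sum_{t=1}^N\max(r_t-r^*,0).
$$

By convexity, averaging does not increase $\Psi$. By (14), a reset removes a term

$$
r_i-r^*\ge r_i/2\ge\theta/4.
$$

Each other term grows by at most $\beta\theta$, and only if the new $r_t$ exceeds $r^*$. The new residuals are nonnegative and sum to at most $\lambda S_c$. Hence at most $\lambda S_c/r^*=1/(8\beta)$ of them exceed $r^*$. The total growth is at most $\theta/8$, so the reset decreases $\Psi$ by at least $\theta/8$.

At the iterate defining $S_c$ we have $\Psi\le\lambda S_c$, and $\Psi$ is never negative. Summing over the subsequent resets gives $S_c-S_b\le8\lambda S_c$. With (13),

$$
\frac{S_a}{S_b}\le\frac{1+16\lambda/\sigma}{(1-2\lambda)(1-8\lambda)}.
$$

Since $\lambda\le1/16$, we have $(1-2\lambda)^{-1}\le(1-8\lambda)^{-1}\le1+16\lambda$. This proves (11). ■

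### C. Proof of the Lower Bound

A single problem serves for all cache sizes and all factors.

**Theorem 2** *Let $n\ge3$ and $\kappa\ge32n$. For all $2\le q<n$ and $0\le\sigma\le1$, every run of Algorithm 1 on* (6) *that starts from $\mathbf0$ and uses WSS($\sigma$) satisfies*

$$
L(\epsilon)\ge\frac{\Phi}{384}\ln\frac1\epsilon-\frac s2,\qquad0<\epsilon<1.
$$

*Proof:* We may assume $k(\epsilon)<\infty$. Take the phases of Lemma 1. If $\rho=\sigma$, apply (11) to each phase. Otherwise $\rho=\delta$, and we apply (10), where $u\ge s/2$ gives

$$
\frac{\lambda}{\beta u}\le\frac{2\lambda N}{(1-\lambda)s}\le\frac{3\lambda}{\delta}.
$$

In both cases,

$$
\ln(S_a/S_b)\le3\ln(1+16\lambda/\rho)\le3\ln(1+32\xi)\le96\ln(1+\xi).
$$

Summing over the phases and using (8) yields $\ln(1/\epsilon)\le192P\ln(1+\xi)$. The result follows from $L(\epsilon)\ge(P-1)s/2$. ■

The example is related to that of Keerthi and Ong [8], described in [2, Section II]. There, unit vectors of one class face a single point of the other, and repeated averaging prevents convergence. In (6) the vectors of the first class have slightly negative inner products, so each reset creates new violations. Rank-one perturbations of the identity are also used in iteration lower bounds for coordinate descent [16]. The preservation of nonnegative residuals is classical for Gauss–Seidel iterations on M-matrices. The dependence on $\sigma$ comes from the potential $\Psi$.

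### D. Second-Order Selection with an LRU Cache

LIBSVM [1] uses the rule of [4]. It takes $i\in I_{\rm up}$ with the largest $v_i$, and then the violating pair $(i,j)$ with the largest $(v_i-v_j)^2/a_{ij}$. An LRU cache loads only the columns of $B^k$. When it is full, it discards the least recently used column outside $B^k$.

**Theorem 3** *Let $n\ge3$, $\kappa\ge32n$, and $2\le q<n$. On* (6)*, starting from $\mathbf0$, the second-order rule with an LRU cache makes a load in every iteration, and*

$$
L(\epsilon)\ge\frac{\kappa}{384}\ln\frac1\epsilon-n.
$$

*Proof:* The value $v_n$ is the smallest, and $a_{in}<a_{ij}$ for distinct $i,j\le N$. Hence every iteration resets a largest $r_i$.

An index that has never been reset has $r_t=2+\beta(S_1-S)$. Any other index has $r_t=\beta(S'-S)$, where $S'$ is the value of $S$ just after its last reset. Since $S$ strictly decreases, the rule visits $1,\ldots,N$ in some order and then repeats that order. Between two uses of a column $i\le N$, all $N\ge q$ other columns are used. Column $i$ has therefore been discarded, and $L(\epsilon)\ge k(\epsilon)$.

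The selected pairs satisfy WSS(1), and any $N-1$ consecutive iterations have an idle index. By (8) and (11),

$$
\ln(1/\epsilon)\le96\lambda\left\lceil k(\epsilon)/(N-1)\right\rceil.
$$

The bound follows because $(N-1)/\lambda\ge\kappa/4$. ■

That cyclic requests defeat LRU is well known [15], and nearly cyclic access in SVM training is discussed in [10]. Theorem 3 adds the resulting cost in terms of $\kappa$.

## IV. A Selection Rule That Attains the Bound

### A. The Rule

The rule works in epochs. In each epoch it *freezes* a random set $T$ of order $\rho n$ free indices. It uses a frozen index only when the other pairs violate too little. The $s$ uncached columns are hidden at random inside $T$, and the selection never examines which ones they are. When $\sigma$ is much larger than $\delta$, most frozen columns are therefore in the cache.

**Algorithm 2 (One epoch, given $q$ and $0<\sigma\le1$)**

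1) Let $\hat J$ be the set of currently free indices, $\hat n=|\hat J|$, and $\hat s=\hat n-q$. If $\hat s<1$ or $\hat s>\hat n/4$, perform one iteration with a maximal violating pair, loading only its missing columns, and end the epoch.

2) Otherwise set
$$
\eta\equiv\max(\sigma,4\hat s/\hat n),\qquad p\equiv\lfloor\eta\hat n/4\rfloor.
$$
Draw a uniformly random set $T\subseteq\hat J$ of size $4p$. Then draw a uniformly random ordering of $T$.

3) Repeat the following until $p$ forced iterations or $\lceil p/\eta^2\rceil$ ordinary iterations have been made.

   a) Let $V=m-M$. Let $U$ be the largest violation of a violating pair disjoint from $T$, with $U=0$ if there is none.

   b) If $U\ge\eta V$, select a pair attaining $U$; the iteration is *ordinary*. Otherwise select a maximal violating pair and delete its indices from $T$; the iteration is *forced*. Break ties by index.

   c) Let the cache hold $\hat J$ except for the first $\hat s$ remaining members of $T$. If a selected index is outside $\hat J$, load it in place of an unselected column and make this the last iteration of the epoch.

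   d) Solve the two-variable sub-problem.

The epochs are repeated, and the method stops if an optimum is reached. In Step 2 we have $\eta\le1$ and $\eta\hat n/4\ge\hat s\ge1$. Hence

$$
p\ge\hat s,\qquad\eta\hat n/8\le p\le\eta\hat n/4.\tag{15}
$$

At most $2p$ indices leave $T$, so $|T|\ge2p\ge\hat s$ throughout and Step 3c is well defined. Since $\eta\ge\sigma$, every selected pair satisfies WSS($\sigma$). Selection takes $O(l)$ operations per iteration and requires no knowledge of $\kappa$ or $\bar{\boldsymbol\alpha}$.

### B. The Final Iterations

Let $w_t\equiv y_t(\bar\alpha_t-\alpha_t)$, so that $\sum_tw_t=0$. For $\gamma>0$, define

$$
\Omega\equiv\{\boldsymbol\alpha\text{ feasible}\mid F(\boldsymbol\alpha)<\gamma,\ \alpha_t=\bar\alpha_t\text{ for }t\notin J\}.
$$

**Lemma 4** *Under Assumptions 1 and 2, the following hold at every point of $\Omega$ if $\gamma$ is small enough.*

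1) *The set of free indices is $J$, and all violating pairs lie in $J$.*
2) *An iteration with a violating pair $(i,j)$ stays in $\Omega$ and decreases $F$ by at least $(v_i-v_j)^2/(2a)$.*
3) *For every real $c$,*
$$
2F=\sum_{t\in J}(v_t-c)w_t,\qquad\|\mathbf w\|_1^2\le8F/\mu.\tag{16}
$$

*Proof:* By Assumption 1, the points of $\Omega$ are arbitrarily close to $\bar{\boldsymbol\alpha}$ when $\gamma$ is small. Their free set is then $J$. An index $t\notin J$ belongs to exactly one of $I_{\rm up}$ and $I_{\rm low}$. In the first case, optimality and Assumption 2 give $v_t(\bar{\boldsymbol\alpha})<\bar b\le v_j(\bar{\boldsymbol\alpha})$ for all $j\in I_{\rm low}$. By continuity, $t$ is in no violating pair. The second case is symmetric.

It follows that the next iterate is in $\Omega$. Its components in $J$ are free, so the step is the unconstrained minimizer of (3). This proves 2).

Finally, $\nabla f(\bar{\boldsymbol\alpha})_t=-\bar by_t$ on $J$. Thus $\mathbf d\equiv\boldsymbol\alpha-\bar{\boldsymbol\alpha}$ satisfies $\nabla f(\bar{\boldsymbol\alpha})^T\mathbf d=0$, and

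$$
2F=\mathbf d^TQ\mathbf d=\nabla f(\boldsymbol\alpha)^T\mathbf d=\sum_{t\in J}v_tw_t.
$$

Now (16) follows from $\sum_tw_t=0$ and $\mathbf d^TQ\mathbf d\ge\mu\|\mathbf d\|_1^2/4$. ■

An epoch that starts in $\Omega$ therefore has $\hat J=J$, $\hat n=n$, and $\hat s=s$.

### C. Proof of the Upper Bound

In the next two lemmas, Assumptions 1 and 2 hold and $s\le n/4$. Probabilities are conditional on everything that precedes the epoch. Put

$$
g\equiv\frac{p}{25\kappa\eta^2}.
$$

**Lemma 5** *With probability at least $1/2$, an epoch starting in $\Omega$ either reaches $\bar{\boldsymbol\alpha}$ or divides $F$ by at least $1+g$.*

*Proof:* Let $F_0$ be the value of $F$ at the start of the epoch, and let $R\equiv\sqrt{8F_0/\mu}$. By (16), $\|\mathbf w\|_1\le R$ throughout the epoch. Each index of $J$ is placed in $T$ with probability $4p/n\le\eta$. By Markov's inequality, with probability at least $1/2$,

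$$
\sum_{t\in T}|w_t|\le2\eta R\tag{17}
$$

holds at the start. A variable does not change while it remains in $T$, so (17) then holds throughout the epoch. Assume this event occurs and that $\bar{\boldsymbol\alpha}$ is not reached.

In Step 3a, the values $v_t$ with $t\in J$ span an interval of length $V$. Those with $t\in J\setminus T$ lie in a subinterval of length $U$. Let $c$ be the midpoint of that subinterval. From (16) and (17),

$$
2F\le\tfrac12UR+2\eta VR\le\tfrac52R\max(U,\eta V).
$$

Consequently,

$$
\frac{\max(U,\eta V)^2}{2a}\ge\frac{F^2}{25\kappa F_0}.
$$

By Lemma 4, an ordinary iteration decreases $F$ by at least $F^2/(25\kappa F_0)$. A forced iteration decreases it by at least $\eta^{-2}$ times this amount. If $F'$ is the new value, then

$$
\frac{F_0}{F'}-\frac{F_0}{F}\ge\frac{F_0(F-F')}{F^2}.
$$

Thus $F_0/F$ grows by at least $1/(25\kappa)$ in an ordinary iteration, and by at least $1/(25\kappa\eta^2)$ in a forced one. Whichever counter ends the epoch, the total growth is at least $g$. ■

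**Lemma 6** *If an epoch and its predecessor both start in $\Omega$, the expected number of loads in the epoch is at most $2s$.*

*Proof:* The preceding epoch leaves all but $s$ columns of $J$ in the cache. The first iteration therefore makes at most $s$ loads. Afterwards a load occurs only when an index is deleted from $T$ while it is among the first $s$ members of $T$.

Condition on the initial set $T$. The selection does not use the ordering. Hence all working sets and deletions in the epoch are now fixed, while the ordering is still uniform. Each deleted index is among the first $s$ members of the current $T$ with probability $s/|T|\le s/(2p)$. There are at most $2p$ deletions, so they cause at most $s$ loads in expectation. ■

**Theorem 4** *Suppose that Assumptions 1 and 2 hold, $2\le q<n$, and $0<\sigma\le1$. From any feasible starting point, Algorithm 2 satisfies WSS($\sigma$), and with probability one,*

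$$
\limsup_{\epsilon\to0}\frac{L(\epsilon)}{\ln(1/\epsilon)}\le3200\,\Phi,\qquad
\limsup_{\epsilon\to0}\frac{k(\epsilon)}{\ln(1/\epsilon)}\le100\kappa+\frac n\rho.\tag{18}
$$

*Proof:* Both limits are zero for a finite run. By Theorem 1 and Lemma 4, an infinite run enters $\Omega$ and remains there. The earlier iterations do not affect (18).

First suppose $s>n/4$. Every iteration in $\Omega$ eventually uses a maximal violating pair. Taking $c=(m+M)/2$ in (16) gives $2F\le\frac12(m-M)\sqrt{8F/\mu}$. Hence $(m-M)^2\ge2\mu F$, and each iteration decreases $F$ by at least $F/\kappa$. The two limits are at most $2\kappa$ and $\kappa$. This suffices, because $\Phi\ge s/\xi=\kappa\delta\rho\ge\kappa/16$.

Now suppose $s\le n/4$. For an epoch covered by Lemma 6, let $X$ be the indicator of the event in Lemma 5 and let $Y$ be the number of loads. For all other epochs, and after termination, put $X=1$ and $Y=0$. These variables are uniformly bounded. Their conditional means are at least $1/2$ and at most $2s$, respectively.

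Apply the strong law of large numbers for bounded martingale differences. Almost surely, the first $E$ epochs of an infinite run make at most $(2s+o(1))E$ loads and decrease $\ln F$ by at least $(1/2-o(1))E\ln(1+g)$. Accuracy $\epsilon$ is therefore reached within

$$
(2+o(1))\frac{\ln(1/\epsilon)}{\ln(1+g)}\tag{19}
$$

epochs. By (15) and $\eta\le4\rho$,

$$
g\ge\frac{n}{200\kappa\eta}\ge\frac{\xi}{800}.
$$

Concavity gives $\ln(1+g)\ge\ln(1+\xi)/800$. The first limit is thus at most $4s/\ln(1+g)\le3200\,\Phi$.

An epoch has at most $p+\lceil p/\eta^2\rceil-1\le2p/\eta^2=50\kappa g$ iterations. Using (19), $\ln(1+g)\ge g/(1+g)$, and $\eta\ge\rho$, the second limit is at most

$$
100\kappa(1+g)=100\kappa+4p/\eta^2\le100\kappa+n/\rho.\qquad■
$$

For $\sigma=0$, one may run Algorithm 2 with factor $1/l$. Since $1/l\le\delta$, this does not change $\Phi$. Theorems 2 and 4 now give the main result.

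**Corollary 1** *Let $2\le q<n$, $\kappa\ge32n$, and $0\le\sigma\le1$. Consider all problems that satisfy Assumptions 1 and 2 and have these values of $n$ and $\kappa$. The best worst-case value of $\limsup_{\epsilon\to0}L(\epsilon)/\ln(1/\epsilon)$ that a possibly randomized WSS($\sigma$) method can guarantee almost surely lies between $\Phi/384$ and $3200\,\Phi$.*

If $\kappa\rho\ge n$, then $\xi\le1$, so $\kappa\delta\rho\le\Phi\le\kappa\delta\rho/\ln2$. This gives the table in Section I. In the same range, the iteration bound in (18) is at most $101\kappa$, the same order as the bound for the maximal violating pair. By comparison, the iteration bound obtained from [2, Theorem 7] for a general rule grows like $\sigma^{-2}$.

The proof uses two earlier ideas. The case $s>n/4$ is the 1-norm analysis of greedy selection in [12], [14]. Keeping the uncached items uniformly distributed over a larger set is the principle of the randomized marking algorithm for paging [5]. In paging, however, the requests are given. Here the rule also shapes the requests, and (17) ensures that each forced request brings a large decrease of $f$.

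## V. Extensions

### A. The Gaussian Kernel

Theorems 2 and 3 also hold for suitable data with the kernel $K(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2)$.

On the hyperplane $\mathbf y^T\boldsymbol\alpha=0$,

$$
\boldsymbol\alpha^TQ\boldsymbol\alpha=-\tfrac12\sum_{i,j}y_iy_j\alpha_i\alpha_ja_{ij}.
$$

Suppose a second problem has the same labels, coefficients $\tau a_{ij}$, and upper bound $C/\tau$, where $\tau>0$. On this hyperplane, its objective at $\boldsymbol\alpha/\tau$ equals $f(\boldsymbol\alpha)/\tau$. The map $\boldsymbol\alpha\mapsto\boldsymbol\alpha/\tau$ therefore preserves violations, runs, and relative accuracies. The value of $\kappa$ is also unchanged.

For the Gaussian kernel, the coefficient of a pair is $2-2K(\mathbf x_i,\mathbf x_j)$. To reproduce (6), we need, for distinct $i,j\le N$,

$$
\|\mathbf x_i-\mathbf x_j\|^2=D_1\equiv-\ln(1-\tau),\qquad
\|\mathbf x_i-\mathbf x_n\|^2=D_2\equiv-\ln\bigl(1-\tau(1-\beta)/2\bigr).
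$$

Place $\mathbf x_1,\ldots,\mathbf x_N$ at the vertices of a regular simplex with squared edge length $D_1$. Its squared circumradius is $D_1(1-1/N)/2$. As $\tau\to0$,

$$
D_2/D_1\to(1-\beta)/2>(1-1/N)/2.
$$

For small $\tau$ we can therefore place $\mathbf x_n\in R^N$ on the perpendicular through the center of the simplex. The points are distinct, so their Gaussian kernel matrix is positive definite.

### B. Larger Working Sets

Optimizing over all cached variables at once does not improve the worst case beyond what pairs achieve.

**Theorem 5** *The bound of Theorem 2 with $\sigma=0$ remains valid if $B^k$ is any subset of $H^k$ and each sub-problem is solved exactly.*

*Proof:* For $\sigma=0$, the proof uses Lemma 1, (8), and (10). Inequality (10) requires only (7), the properties $\mathbf r\ge\mathbf 0$ and $S>0$, and the fact that $S$ is constant while $\alpha_n$ is fixed. It therefore suffices to check that $\mathbf r\ge\mathbf0$ and $S>0$ are preserved.

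If $n\notin B^k$, the sub-problem replaces the variables in $B^k$ by their mean. This averages their residuals and leaves $S$ unchanged.

Otherwise write $B^k=B'\cup\{n\}$, where $|B'|\le N-1$. Put

$$
\theta\equiv\frac{\sum_{i\in B'}r_i}{1-\beta|B'|}\ge0.
$$

Increase each $\alpha_i$, $i\in B'$, by $r_i+\beta\theta$. These increments sum to $\theta$, and we increase $\alpha_n$ by the same amount. The residuals in $B'$ become zero, and all others increase by $\beta\theta$.

If $\theta=0$, nothing changes. If $\theta>0$, a residual outside $B'$ is positive, so $S>0$ by (7). The new point is feasible by (9). It solves the sub-problem, because $v_t$ is constant on $B^k$. ■

Thus, for $\kappa\ge32n$ and $\sigma\le\delta$, Algorithm 2 has the best worst-case asymptotic cost, up to a constant, among exact decomposition methods whose working sets fit in the cache.

### C. Balanced Classes and the Eigenvalue Ratio

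Problem (6) has only one negative instance, and our bounds use $\kappa$ rather than the eigenvalue ratio $\chi$. By (5) and $\ln(1+x)\ge x/(1+x)$,

$$
\Phi\le s(1+\chi\rho/2).
$$

When $\sigma\ge\delta$ and $\chi\sigma\ge1$, Theorem 4 therefore gives $O(\sigma\chi s)$ loads per unit of $\ln(1/\epsilon)$. The next theorem shows that this is sharp for $\chi\ge256/\sigma^2$, even with classes of equal size. Its proof is in the Appendix.

**Theorem 6** *Let $l=n\ge4$ be even, with $n/2$ labels of each sign. Let $0<\sigma\le1$, $\chi\ge256/\sigma^2$, $C>\chi$, and*

$$
Q=I-\frac{1-1/\chi}{n}\,\mathbf e\mathbf e^T.
$$

*This problem satisfies Assumptions 1 and 2, has $n$ free variables, and has eigenvalue ratio $\chi$. For $2\le q<n$, every run of Algorithm 1 from $\mathbf 0$ using WSS($\sigma$) satisfies*

$$
L(\epsilon)\ge\frac{\sigma\chi s}{2048}\ln\frac1\epsilon-\frac s2.
$$

## VI. Discussion and Conclusions

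### A. Choosing the Factor

Under Assumptions 1 and 2, our bounds identify the useful range of $\sigma$ in the framework of [2]. For $\kappa\ge\max(32n,n/\delta)$, lowering $\sigma$ from $1$ to $\delta$ reduces the worst-case asymptotic number of loads by a factor of order $1/\delta$. It does so without changing the order of the iteration bound. Smaller factors, the more general WSS 3, and larger working sets bring no further improvement in order.

The gap from the usual implementation can be large. Take $q=n-1$, $0<\sigma\le1/n$, and $\kappa\ge\max(32n,n^2)$. On (6), Algorithm 2 asymptotically uses $O(\kappa/n^2)$ loads per digit, whereas second-order selection with LRU uses $\Omega(\kappa)$.

### B. Limits of the Analysis

The lower bounds hold at every accuracy. The upper bound is asymptotic, like the rate in [2], and does not control the loads made before the bounded variables are identified. We have not optimized the constants or tested Algorithm 2 numerically.

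The model counts whole columns and solves sub-problems exactly. It does not cover momentum, over-relaxation, or caches of individual entries. Finally, in terms of $\chi$ our bounds match only for $\sigma\ge\delta$ and $\chi\ge256/\sigma^2$. We have not determined the order in terms of $\chi$ outside this range.

## Appendix

### A. Proof of Theorem 6

Here let $\lambda\equiv1/\chi\le\sigma^2/256$. The eigenvalues of $Q$ are $1$ and $\lambda$. The point $\bar{\boldsymbol\alpha}=\chi\mathbf e$ is feasible, has all variables free, and has zero gradient. This proves the statements about the problem.

Write $\bar{\boldsymbol\alpha}-\boldsymbol\alpha=\zeta\mathbf e+\mathbf u$ with $\mathbf e^T\mathbf u=0$. Then

$$
2F=\|\mathbf u\|_2^2+\lambda n\zeta^2,\qquad v_t=y_t(u_t+\lambda\zeta).\tag{20}
$$

Feasibility gives $\mathbf y^T\mathbf u=0$, so $\mathbf u$ sums to zero on each class. If $\mathbf u$ is nonzero on a class, the indices with the largest and smallest $\alpha_t$ in that class form a violating pair in a suitable order. Its violation is the range of $u_t$ on the class. Hence $m-M\ge\|\mathbf u\|_\infty$.

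Consider an iteration with violation $\Delta$ and step $\theta$. Denote the new values by primes, and put $\omega\equiv|\zeta'-\zeta|\le2\theta/n$. Since $a_{ij}\ge2-4/n\ge1$, (3) gives $\theta\le\Delta/a_{ij}\le\Delta$ and $F-F'\ge\theta\Delta/2$. These hold even if a bound shortens the step. Therefore

$$
F-F'\ge\frac{n\omega}{4}\max\left(\sigma\|\mathbf u\|_\infty,\frac{n\omega}{2}\right).\tag{21}
$$

We claim that every iterate satisfies

$$
\zeta>0,\qquad F\le2\lambda n\zeta^2.\tag{22}
$$

This holds initially, where $\mathbf u=\mathbf0$. Assume it holds at the current iterate. By (21), $n^2\omega^2/8\le2\lambda n\zeta^2$. Thus $\omega\le\zeta/4$ and $\zeta'\ge3\zeta/4>0$.

If $F\le\lambda n\zeta^2$, then $F'\le\frac{16}{9}\lambda n\zeta'^2$. Otherwise (20) gives $\|\mathbf u\|_\infty\ge\sqrt\lambda\,\zeta$. Using (21) and $\sigma\ge16\sqrt\lambda$,

$$
F-F'\ge4\lambda n\zeta\omega\ge2\lambda n(\zeta^2-\zeta'^2).
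$$

In both cases (22) is preserved.

Assume $k(\epsilon)<\infty$. Take a phase from Lemma 1 and an idle index $j$. The number $c\equiv\zeta+u_j$ is constant in the phase. By (21), each of its iterations satisfies

$$
F-F'\ge\frac{\sigma n}{8}\,\omega\bigl(|c-\zeta|+\omega\bigr)\ge\frac{\sigma n}{8}\left|\int_\zeta^{\zeta'}|c-x|\,dx\right|.
$$

Use subscripts $a$ and $b$ for the start and end of the phase. The integral of $|c-x|$ over an interval of length $D$ is at least $D^2/4$. Summing over the phase gives

$$
F_a-F_b\ge\sigma n(\zeta_a-\zeta_b)^2/32.
$$

Let $\psi\equiv|\zeta_a-\zeta_b|/\zeta_a$. With (22),

$$
\psi^2\le\frac{64\lambda}{\sigma}\cdot\frac{F_a-F_b}{F_a}\le\frac{64\lambda}{\sigma}\min\left(1,\ln\frac{F_a}{F_b}\right).
$$

In particular $\psi\le1/2$, so

$$
\ln\frac{\zeta_a}{\zeta_b}\le2\psi\le16\sqrt{\frac{\lambda}{\sigma}\ln\frac{F_a}{F_b}}.\tag{23}
$$

Let $G\ge\ln(1/\epsilon)$ be the total decrease of $\ln F$ over the $P$ phases. Since $\mathbf u=\mathbf 0$ initially, (20) shows that $G$ is at most twice the total decrease of $\ln\zeta$. By (23) and the Cauchy–Schwarz inequality,

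$$
G\le32\sqrt{\lambda PG/\sigma}.
$$

Hence $P\ge\sigma\chi\ln(1/\epsilon)/1024$, and Lemma 1 completes the proof. ■
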